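# Partitioning the Boolean Cube by Parallel Planes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of Boolean functions of $n$ variables that can be realized by $k$ parallel hyperplanes, with the slabs labelled alternately, is determined to within a factor $2^{O(n\log n)}$, uniformly for $1\le k<2^{n-1}$. The number of partitions of $\{0,1\}^n$ by $k$ parallel hyperplanes is determined to the same accuracy. Both formulae change form near $k=2^{n/2}$ and $k=2^{2n/3}$, and the first changes twice more as $k$ approaches $2^{n-1}$. For almost all Boolean functions, the least number of hyperplanes needed is shown to be $2^{n-1}-\big(n\sqrt{(\ln 2)/2}+O(\log n)\big)2^{n/2}$.

## 1 Introduction

The number of Boolean functions realizable by one hyperplane is a classical measure of the capacity of a threshold element. Its logarithm is asymptotic to $n^2$, as Zuev [16] proved. (Logarithms are binary, except where $\ln$ is written.)

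A *multilevel threshold element* [3, 6, 10, 13] has one weight vector and several thresholds. Let $Q=\{0,1\}^n$ and $N=2^n$. With weights $w\in\mathbb R^n$ and thresholds $\theta_1,\dots,\theta_k$, none equal to $w\cdot x$ for any $x\in Q$, the element computes
$$f(x)=\pm\prod_{j=1}^k\operatorname{sgn}(w\cdot x-\theta_j).$$
Thus $k$ parallel hyperplanes cut the cube into slabs, which are labelled alternately. A hyperplane may miss the cube, so fewer than $k$ may be in effective use.

Three questions arise. What is the number $T(n,k)$ of functions computable in this way? What is the number $B(n,k)$ of partitions of $Q$, into unordered non-empty blocks, that $k$ parallel hyperplanes can produce? And what is the least number $t(f)$ of thresholds needed for a typical function $f$?

Such counts are the basis of capacity estimates and generalization bounds for these elements [2, 10]. Here $\log T(n,k)$ and $\log B(n,k)$ are found with an error $O(n\log n)$ that does not depend on $k$, and the typical value of $t(f)$ is found to second order. The results are stated in Section 3.

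## 2 Previous work

For one hyperplane, Kahn, Komlós and Szemerédi [7, Section 4] sharpened Zuev's theorem. Their lower bound, together with the classical upper bound [4], gives the following.

**Theorem 2.1** $\log T(n,1)=n^2-n\log n+O(n)$.

Xie [15] has recently shown that $T(n,1)\sim 2\binom{N-1}{n}$.

For several hyperplanes, Olafsson and Abu-Mostafa [10] corrected a count of Takiyama [13] by first counting the orderings of the points along a line, and then placing the cuts. Anthony [1] counted regions in the joint space of weights and thresholds. Their bounds hold for any $N$ points, and for the cube they read as follows.

**Theorem 2.2** *The number $B(n,k)$ is at most each of*
$$\sum_{l=0}^k\binom{N-1}{l}\sum_{i=0}^{n-1}\binom{\binom N2-1}{i}\qquad\text{and}\qquad\sum_{i=0}^{n+k-1}\binom{Nk-1}{i}.$$

For $k<N/2$, the first has logarithm $\log\binom Nk+2n^2+O(n\log n)$. The second is better for small $k$, but for $k\ge n^2$ its logarithm exceeds $\log\binom Nk$ by at least a constant times $k\log k$.

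Anthony showed that the second bound has the right order for fixed $n$ and $k$, using a lower bound from [10] for points in general position. That lower bound does not apply to the cube, in which many pairs of points have the same difference. The orderings of the cube by linear functions are the regions of the arrangement with normals in $\{0,\pm1\}^n$; see Maclagan [8]. These repeated differences shape the answer below.

## 3 The number of multilevel threshold functions

Let $H$ be the binary entropy function, and for $0\le\kappa\le1$ put
$$\psi(\kappa)=\max_{0\le\delta\le1}\big(H(\delta)+\min\{\delta,\kappa\}\big)=\begin{cases}1+\kappa,&\kappa\le 1/2,\\ H(\kappa)+\kappa,&1/2\le\kappa\le2/3,\\ \log 3,&\kappa\ge2/3.\end{cases}$$
All implied constants in this paper are absolute, and $n\ge2$.

**Theorem 3.1** *Let $1\le k<N/2$ and $K=1+k(1-2k/N)^2$. Then*
$$\log T(n,k)=\min\left\{N,\ \log\binom Nk+n^2\psi\Big(\frac{\log K}{n}\Big)\right\}+O(n\log n).$$

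For $k\ge N/2$, at least half of all functions are computable, so the remaining range is trivial at this accuracy. Theorem 2.1 shows that the error term cannot be reduced uniformly in $k$.

The factor $\binom Nk$ accounts for the thresholds. What is left is the contribution of the weights, and it passes through five phases.

| Range of $k$ | Limit of $n^{-2}\log\big(T(n,k)/\binom Nk\big)$ |
|---|---|
| $k=2^{(\alpha+o(1))n}$, $0\le\alpha\le1/2$ | $1+\alpha$ |
| $k=2^{(\alpha+o(1))n}$, $1/2\le\alpha\le2/3$ | $H(\alpha)+\alpha$ |
| $2^{2n/3}\le k\le N/2-2^{5n/6}$ | $\log3$ |
| $N/2-k=2^{(\alpha+o(1))n}$, $3/4\le\alpha\le5/6$ | $H(2\alpha-1)+2\alpha-1$ |
| $N/2-k=2^{(\alpha+o(1))n}$, $1/2<\alpha\le3/4$ | $2\alpha$ |

**Theorem 3.2** *For $1\le k<N$,*
$$\log B(n,k)=\log\binom{N}{\min\{k,N/2\}}+n^2\psi\Big(\frac{\log k}{n}\Big)+O(n\log n).$$

**Theorem 3.3** *There is a constant $C$ such that a proportion $1-o(1)$ of the functions $f:Q\to\{-1,1\}$ satisfy*
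$$\left|\,t(f)-\Big(2^{n-1}-\sqrt{\tfrac{\ln2}{2}}\;n\,2^{n/2}\Big)\right|\le C\,2^{n/2}\log n .$$

The rest of this section fixes notation for the proofs. We may assume throughout that $n$ is large.

Call $w$ *generic* if the numbers $w\cdot x$, $x\in Q$, are distinct. Since no hyperplane contains a vertex, generic vectors suffice. A generic $w$ orders $Q$, and joining consecutive vertices gives a path, whose set of $N-1$ unordered edges is denoted by $E(w)$. An edge is *cut* by $f$ if $f$ differs at its ends. If $c_w(f)$ is the number of cut edges in $E(w)$, then $t(f)=\min_w c_w(f)$. Define the distance
$$D(w,w')=|E(w)\setminus E(w')|=|E(w')\setminus E(w)|.$$

Any $m\ge2$ hyperplanes through the origin divide $\mathbb R^n$ into at most $2\sum_{i<n}\binom{m-1}{i}\le m^n$ regions [4]. In particular there are at most $3^{n^2}$ orderings.

For real $s\ge1$ put
$$M(s)=\sum_{h=0}^n\binom nh\min\{2^h,s\}.$$
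This function is non-decreasing, $N\le M(s)\le\min\{3^n,sN\}$, and $M(cs)\le cM(s)$ for $c\ge1$. Estimating the largest term by Stirling's formula gives
$$n\log M(s)=n^2\psi\Big(\frac{\log s}{n}\Big)+O(n\log n)\qquad(1\le s\le N).\tag{1}$$

Given $k<N/2$, put $p=k/(N-1)$ and $\lambda=1-2p$. Then $\frac12(1-2k/N)\le\lambda\le1-2k/N$, so
$$k\lambda^2\le K-1\le4k\lambda^2.\tag{2}$$
Let $\mu_w$ be the distribution of the function obtained by giving the first vertex a random sign and cutting each edge of $E(w)$ independently with probability $p$. Thus
$$\mu_w(f)=\tfrac12p^{c_w(f)}(1-p)^{N-1-c_w(f)}=2^{-N}\prod_{\{x,y\}\in E(w)}\big(1+\lambda f(x)f(y)\big).$$
Write $\mu_0$ for its value when $c_w(f)=k$. Since $k$ is the mode of the binomial distribution with parameters $N-1$ and $p$,
$$\frac1N\le2\binom{N-1}{k}\mu_0\le1,\qquad\text{and so}\qquad\log\frac1{\mu_0}=\log\binom Nk+O(n).\tag{3}$$

## 4 The upper bounds

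The first step refines Anthony's argument by attaching the thresholds to vertices. For $X\subseteq Q$, call generic vectors $w,w'$ *$X$-equivalent* if $w\cdot(y-x)$ and $w'\cdot(y-x)$ have the same sign for all $x\in X$ and $y\in Q$.

**Lemma 4.1** *If $s\ge1$ and $|X|\le s$, there are at most $M(s)^n$ classes of $X$-equivalent vectors.*

**Proof:** Among the vectors $y-x$, those with a given support of size $h$ number at most $2^h$. They also number at most $s$, since $x$ and the support determine $y$. So the classes are the regions of at most $M(s)$ hyperplanes. $\square$

Given a partition into intervals of the $w$-ordering, let $X$ consist of the last vertex of every block but the last. The blocks, and their order, are determined by $X$ and the class of $w$. Hence
$$B(n,k)\le M(k)^n\sum_{l\le k}\binom Nl,\qquad T(n,k)\le2M(k)^n\sum_{l\le k}\binom Nl.$$
By (1), this proves the upper bound in Theorem 3.2. It also proves that in Theorem 3.1 for $k\le N/4$, since then $k\le4K$.

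For larger $k$, different orderings give largely the same functions, and this must be taken into account. The next proof combines a random sampling argument, in the manner of Dudley [5], with a sum of maximum likelihoods, as in Shtarkov [12].

**Theorem 4.2** *If $N/4<k<N/2$, then $T(n,k)\le\binom NkM(K)^n\,2^{O(n\log n)}$.*

**Proof:** Here $0<\lambda<1/2$. For two orderings $w,w'$, call $x$ *displaced* if some vertex is before $x$ in one and after $x$ in the other. A vertex that is not displaced has the same rank in both. So at least $D(w,w')/2$ vertices are displaced.

Let $X$ be formed by $s=\lceil6n^2N\lambda^2\rceil$ independent uniform samples from $Q$. If $D(w,w')>\lambda^{-2}$, the probability that $X$ contains no displaced vertex is at most $e^{-3n^2}$. There are at most $9^{n^2}$ pairs of orderings. So $X$ can be fixed in such a way that $X$-equivalent orderings always have distance at most $\lambda^{-2}$. By (2), $s\le24n^2K$, so there are at most $(24n^2M(K))^n$ classes.

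If $c_w(f)\le k$, then $\mu_w(f)\ge\mu_0$. Therefore
$$T(n,k)\le\frac1{\mu_0}\sum_{\text{classes }\mathcal C}\ \sum_f\max_{w\in\mathcal C}\mu_w(f).$$
By (3), it is enough to show that each inner sum is $2^{O(n)}$. Fix $v\in\mathcal C$. By Jensen's inequality,
$$\sum_f\max_{w\in\mathcal C}\mu_w(f)\le\Big(\sum_{w}\mathbb E_{\mu_v}(\mu_w/\mu_v)^n\Big)^{1/n},\tag{4}$$
where the sum on the right has one term for each ordering in $\mathcal C$.

For one such term, let $D=D(v,w)\le\lambda^{-2}$ and $\beta=\tanh^{-1}\lambda\le2\lambda$. Then $\mu_w/\mu_v=e^{\beta(S-S')}$, where $S$ and $S'$ are the sums of $f(x)f(y)$ over $E(w)\setminus E(v)$ and $E(v)\setminus E(w)$ respectively. These edge sets are forests. Under the uniform distribution, each of $S,S'$ is therefore a sum of $D$ independent signs.

The two sums involve at most $4D$ vertices. Under $\mu_v$, the values at these vertices, listed in the $v$-ordering, form a Markov chain. Its density relative to the uniform distribution is a product, over successive vertices $x,y$ in the list, of factors $1+\lambda^{j}f(x)f(y)$ with $j\ge1$. The mean square of this density is at most $(1+\lambda^2)^{4D}\le e^4$. Hölder's inequality, with exponents $2,4,4$, now gives
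$$\mathbb E_{\mu_v}(\mu_w/\mu_v)^n\le e^2\cosh(4n\beta)^{D/2}\le e^{2+16n^2}.$$
There are at most $3^{n^2}$ terms, so (4) is $2^{O(n)}$. $\square$

Since also $T(n,k)\le2^N$, the upper bound in Theorem 3.1 is proved.

## 5 Families of dissimilar orderings

The lower bounds need many orderings whose paths are far apart. These will be chosen from the standard Gaussian distribution on $\mathbb R^n$. Linearly independent integer vectors $d_1,\dots,d_r$ have Gram determinant at least $1$. So, for Gaussian $w$,
$$\text{the joint density of }w\cdot d_1,\dots,w\cdot d_r\text{ is at most }(2\pi)^{-r/2}.\tag{5}$$

Say that $w'$ *reverses* an edge of $E(w)$ if $w$ and $w'$ put its ends in opposite orders.

**Lemma 5.1** *Let $w,w'$ be generic and $D=D(w,w')$. Then one of $w'$ and $-w'$ reverses at most $3n(D+1)$ edges of $E(w)$.*

**Proof:** Delete from the path of $w$ the $D$ edges that are not in $E(w')$. Each remaining piece is a subpath of the path of $w'$, so $w'$ is monotone along it. Put $o(x)=1$ or $-1$ according as $w'$ increases or decreases along the piece containing $x$, choosing arbitrarily for isolated vertices.

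Fix a coordinate $i$. For each $x$ with $x_i=0$, except the last in the $w$-ordering, let $x^+$ be the next such vertex. The stretches of the path from $x$ to $x^+$ are edge-disjoint, so at most $D$ of them contain a deleted edge. The same holds for the stretches from $x+e_i$ to $x^++e_i$. If neither stretch contains a deleted edge, then
$$o(x)=\operatorname{sgn}\big(w'\cdot(x^+-x)\big)=o(x+e_i).$$
Hence $o$ changes along at most $n(2D+1)$ edges of the cube graph.

A set of at most $N/2$ vertices of the cube has at least as many boundary edges as vertices. So one value of $o$ is taken at most $n(2D+1)$ times. Adding the $D$ deleted edges gives the result. $\square$

The idea of the next proof is that the differences nearly orthogonal to a typical $w$ point in all directions in $w^\perp$. A very small rotation of $w$ then reverses many of them. Their spread is measured by a sum of squared inner products, as in Welch's bound [14].

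**Theorem 5.2** *For large $n$ and $n^{11}\le s\le N$, there is a family of at least $M(s)^n2^{-O(n\log n)}$ generic vectors with pairwise distances at least $n^3N/s$.*

**Proof:** Choose $h\ge\lfloor n/2\rfloor$ giving a largest term of $M(s)$. Let $\mathcal U$ consist of the unit vectors $d/\sqrt h$, where $d\in\{0,\pm1\}^n$ has exactly $h$ non-zero entries. Put
$$a=n^6\max\{1,2^h/s\},\qquad\rho=\frac{\sqrt{2\pi}\,a}{|\mathcal U|}=\frac{\sqrt{2\pi}\,n^6}{\binom nh\min\{2^h,s\}}\le\frac{3n^7}{M(s)}.$$
Since $M(s)\ge n^{11}N/2$, we have $N\rho\le6n^{-4}$. For Gaussian $w$, let
$$A=\{u\in\mathcal U:0<w\cdot u\le\rho\},$$
so that $\mathbb E|A|=a(1+O(\rho^2))$.

*Moments.* If $u'\ne\pm u$ and $z=u\cdot u'$, then $1-z^2\ge1/n$, and
$$\mathbb P(u,u'\in A)=\frac{\rho^2\,(1+O(n\rho^2))}{2\pi\sqrt{1-z^2}}.$$
Also $u$ and $-u$ are never both in $A$. So, for any function $g$ with $|g|\le1$,
$$\mathbb E\sum_{u,u'\in A}g(u\cdot u')=a^2\left(\mathbb E\Big[\frac{g(z)}{\sqrt{1-z^2}}\,;\,|z|<1\Big]+O(n^{-4})\right),\tag{6}$$
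where on the right $z$ is the inner product of two independent uniform elements of $\mathcal U$.

Given their supports, $hz$ is a sum of $J\le h$ independent signs. Here $J$ is hypergeometric, with mean $h^2/n$ and variance at most $h$. Hence $z$ is symmetric, $\mathbb P(|z|>1/2)\le2e^{-h/8}$, and
$$\mathbb Ez^2=\frac1n,\qquad\mathbb Ez^4=\frac{3\mathbb EJ^2-2\mathbb EJ}{h^4}=\frac3{n^2}+O(n^{-3}),\qquad\mathbb Ez^6=O(n^{-3}).$$
For $|z|\le1/2$ we have $(1-z^2)^{-1/2}=1+z^2/2+O(z^4)$. Taking $g=1$ and $g=z$ in (6) gives
$$\operatorname{Var}|A|=O(a^2/n),\qquad\mathbb E\Big|\sum_{u\in A}u\Big|^2=O(a^2n^{-4}).$$
Taking $g=z^2-1/(n-1)$ gives
$$\mathbb E\sum_{u,u'\in A}\Big((u\cdot u')^2-\frac1{n-1}\Big)=a^2\Big(\frac1n-\frac1{n-1}+\frac3{2n^2}-\frac1{2n^2}+O(n^{-3})\Big)=O(a^2n^{-3}).\tag{7}$$

Let $\Pi$ be the orthogonal projection onto $w^\perp$, and write $\bar u=\Pi u$. Using the Frobenius norm, put
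$$R=\Big\|\sum_{u\in A}\Big(\bar u\bar u^T-\frac{\Pi}{n-1}\Big)\Big\|^2=\sum_{u,u'\in A}\Big((\bar u\cdot\bar u')^2-\frac{|\bar u|^2+|\bar u'|^2-1}{n-1}\Big).$$
If $|w|\ge1$, each term on the right differs by $O(\rho^2)$ from the corresponding term of (7). The event $|w|<1$ has probability $n^{-n/2}2^{O(n)}$, and $|A|\le3^n$, so this event contributes negligibly. Thus $\mathbb ER=O(a^2n^{-3})$.

*Short pairs.* Call $(x,y)\in Q^2$ *short* if $(y-x)/\sqrt h\in A$. Each element of $A$ gives $2^{n-h}$ short pairs. A short pair is an edge of $E(w)$ unless a third vertex lies between its ends in the ordering. No three vertices of the cube are collinear. So, by (5), the expected number of short pairs that are not edges is at most
$$|\mathcal U|\,2^{n-h}\cdot N\cdot n\rho^2=O(n^{-3})\,a2^{n-h}.$$

Call a generic $w$ *good* if
$$|w|\ge1,\qquad|A|\ge\frac a2,\qquad\Big|\sum_{u\in A}u\Big|\le\frac a{16n},\qquad R\le\frac{a^2}{16n^2},$$
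and at most $a2^{n-h}/(32n)$ short pairs fail to be edges. By the inequalities of Markov and Chebyshev, $w$ is good with probability $1-O(1/n)$.

*Separation.* Let $w$ be good and let $v\perp w$ be a unit vector. Put $\xi=v\cdot u$, with $u$ uniform in $A$. Then
$$|\xi|\le1,\qquad|\mathbb E\xi|\le\frac1{8n},\qquad\mathbb E|\xi|\ge\mathbb E\xi^2\ge\frac1{n-1}-\frac{\sqrt R}{|A|}\ge\frac1{2n}.$$
The negative part of $\xi$ therefore has mean at least $3/(16n)$. It follows that $\xi<-1/(16n)$ with probability at least $1/(8n)$.

Suppose that a generic $w'$ makes an angle $\theta$ with $w$, where $\sin\theta>16n\rho$. Write $w'=\alpha w+|w'|\sin\theta\,v$, with $v$ as above and $|\alpha|\le|w'|$. For at least $a/(16n)$ elements $u\in A$,
$$w'\cdot u<|w'|\Big(\rho-\frac{\sin\theta}{16n}\Big)<0.$$
So $w'$ reverses at least $a2^{n-h}/(32n)\ge n^5N/(32s)$ edges of $E(w)$. The same applies to $-w'$. By Lemma 5.1,
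$$D(w,w')\ge\frac{n^4N}{96s}-1\ge\frac{n^3N}{s}.$$

Finally, take a maximal family of good vectors in which every pair has $\sin\theta>16n\rho$. The double cones $\{\sin\theta\le16n\rho\}$ about its members cover the good vectors. Each has Gaussian measure at most $(16n\rho)^{n-1}$. So the family has at least $\frac12(16n\rho)^{-(n-1)}\ge M(s)^n2^{-O(n\log n)}$ members. $\square$

When $k$ is very near $N/2$, the paths must be almost edge-disjoint. For the rest of this section put $\rho=n^{14}/N$, and call distinct vertices $x,y$ *close* for $w$ if $|w\cdot(x-y)|\le\rho$.

**Lemma 5.3** *There is an integer $r=O(\log n)$ such that, with probability $1-o(1)$, a Gaussian $w$ has the following property. For every subspace $V$ of dimension at most $n-r$, at most $N/n^{13}$ close pairs $(x,y)$ have $x-y\in V$.*

**Proof:** Let $\nu$ be the distribution of $d=x-y$, for independent uniform vertices $x,y$. Its coordinates are independent, with mean $0$ and variance $1/2$, and $\sum_d\nu(d)^2=(3/8)^n$.

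Fix a real Schwartz function $\chi$ whose Fourier transform equals $1$ on $[-1,1]$. Let $\phi=\rho^{-1}\mathbf 1_{[-\rho,\rho]}$. Let $\phi_0$ be the convolution of $\phi$ with $t\mapsto n^2\chi(n^2t)$, and let $\phi_1=\phi-\phi_0$. Then
$$\|\phi_0\|_\infty=O(n^2),\qquad\|\phi_1\|_1=O(1),\qquad\|\phi_1\|_\infty=O(N),$$
and the Fourier transform of $\phi_1$ vanishes on $[-n^2,n^2]$.

Let $d,d'\in\{0,\pm1\}^n$ be non-zero. If $d'\ne\pm d$, their Gram matrix has determinant at least $1$ and trace at most $2n$. Its least eigenvalue is therefore at least $1/(2n)$. Fourier inversion of the joint density of $w\cdot d$ and $w\cdot d'$ gives
$$\big|\mathbb E\,\phi_1(w\cdot d)\phi_1(w\cdot d')\big|\le O(1)\iint_{|\xi|,|\xi'|\ge n^2}e^{-(\xi^2+\xi'^2)/(4n)}\,d\xi\,d\xi'=O(e^{-n^2}).$$
If $d'=\pm d$, the same expectation is $O(N)$, by (5). Consequently, for any monomial $m$ in the coordinates of $d$, the variable
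$$Y_m=\sum_{d\ne0}\nu(d)\,m(d)\,\phi_1(w\cdot d)$$
satisfies $\mathbb EY_m^2=O((3/4)^n)$.

Let $q=2\lceil15\log n\rceil$. There are $2^{o(n)}$ monomials of degree at most $2q$. So, with probability $1-o(1)$, all of them satisfy $|Y_m|\le0.9^n$. Fix a $w$ for which this holds.

It is enough to treat $V$ of codimension exactly $r$. Let $\Pi$ project orthogonally onto $V^\perp$. The Hanson–Wright inequality [11] gives, for an absolute constant $\gamma>0$,
$$\nu\big(\big||\Pi d|^2-r/2\big|>t\big)\le2\exp\big(-\gamma\min\{t^2/r,\,t\}\big).$$
Thus $|\Pi d|^2-r/2$ has $L^q(\nu)$ norm $O(\sqrt{qr}+q)$. Choose $r$ to be a sufficiently large constant multiple of $q$. Then the polynomial
$$g(d)=\big(1-2|\Pi d|^2/r\big)^q$$
has $\nu$-mean at most $2^{-q}\le n^{-30}$. It is non-negative and equals $1$ on $V$. It has degree at most $2q$, and the absolute values of its coefficients sum to at most $(1+2n^2)^q=2^{o(n)}$.

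The number of close pairs with difference in $V$ is therefore at most
$$N^2\rho\sum_{d\ne0}\nu(d)g(d)(\phi_0+\phi_1)(w\cdot d)\le n^{14}N\big(O(n^{-28})+2^{o(n)}0.9^n\big)\le N/n^{13}.\qquad\square$$

**Theorem 5.4** *For large $n$, there is a family of at least $2^{n^2-O(n\log n)}$ generic vectors such that any two of their paths share at most $N/n^{11}$ edges.*

**Proof:** Call $w$ *regular* if it is generic, has the property in Lemma 5.3, and satisfies $\sum_i|w_i|\le n$. A Gaussian vector is regular with probability $1-o(1)$. For regular $w$, the values $w\cdot x$ lie in an interval of length $n$, so all but at most $n/\rho=N/n^{13}$ edges of $E(w)$ are close.

Fix a regular $w$, and suppose that a regular $w'$ shares more than $N/n^{11}$ edges with it. At least $N/n^{11}-2N/n^{13}$ of the shared edges are close for both vectors. Choose $n-r$ of these in succession, with linearly independent differences. By Lemma 5.3, there are at least $N/n^{12}$ choices at each step.

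On the other hand, $E(w)$ has at most $N^{n-r}$ sequences of $n-r$ edges with independent differences. By (5), a Gaussian $w'$ makes all the edges of a given sequence close with probability at most $\rho^{n-r}$. By Markov's inequality, the set of vectors $w'$ under consideration has Gaussian measure at most
$$(n^{12}\rho)^{n-r}=(n^{26}/N)^{n-r}.$$
A maximal family of regular vectors with the stated property therefore has at least $\frac12(N/n^{26})^{n-r}=2^{n^2-O(n\log n)}$ members. $\square$

## 6 The lower bounds

**Proof of Theorem 3.1:** Only the lower bound remains. There are three cases.

*Case 1: $k\le4n^{11}$.* Let $b=\lceil\log k\rceil+1$, and let $Q_0$ be the subcube on which the last $b$ coordinates vanish. By Theorem 2.1, $Q_0$ has $2^{n^2-O(n\log n)}$ partitions into two non-empty blocks by a hyperplane. For each of them, fix a generic $w$ that realizes it, with the last $b$ weights so large that $Q_0$ comes first in the ordering.

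Cut the edge that gives this partition. Also cut any $k-1$ of the $N(1-2^{-b})$ edges that follow $Q_0$, and label the first block $1$. The restriction of the resulting function to $Q_0$ identifies the partition, hence $w$, and hence the other cuts. So all these functions are distinct. Since $2^{-b}\le1/(2k)$,
$$\binom{N(1-2^{-b})}{k-1}\ge\Big(1-\frac1k\Big)^{k-1}\binom N{k-1}\ge\frac1{eN}\binom Nk.$$
As $\log M(K)=n+O(\log n)$ in this case, the bound follows from (1).

*Case 2: $K\ge n^{11}$.* Take the family $\mathcal W$ of Theorem 5.2 with $s=K$. For $w\in\mathcal W$ let $A_w=\{f:c_w(f)=k\}$, a set of size $2\binom{N-1}{k}$. We show that these sets are almost disjoint.

Let $w,w'\in\mathcal W$ be distinct, and put $D=D(w,w')$. The ends of each edge of $E(w')\setminus E(w)$ have ranks $i,j$ in the $w$-ordering with $j\ge i+2$. At most two such edges have the same upper rank $j$. So we can select $m\ge D/4$ of them whose upper ranks are distinct and of equal parity. Let $Y$ be the number of selected edges that are cut by $f$.

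Under $\mu_{w'}$, the variable $Y$ is binomial with parameters $m$ and $p$. Under $\mu_w$, reveal the cuts along the path of $w$, in order. A selected edge with upper rank $j$ spans the two path edges between ranks $j-2$ and $j$, and no earlier selected edge spans either of them. Given everything up to rank $j-2$, the selected edge is thus cut with probability $2p(1-p)$ or $1-2p(1-p)$. Both are at least $p(1+\lambda)$. So $Y$ stochastically dominates a binomial variable with parameters $m$ and $p(1+\lambda)$.

Let $G$ be the event $Y\ge mp(1+\lambda/2)$. By Chernoff's bounds and (2),
$$\mu_{w'}(G)+\mu_w(G^c)\le2e^{-mp\lambda^2/16}\le2e^{-n^3/512},$$
since $p\lambda^2\ge K/(8N)$ and $D\ge n^3N/K$. On $A_w\cap A_{w'}$ both measures take the constant value $\mu_0$. Using (3),
$$|A_w\cap A_{w'}|\le2e^{-n^3/512}/\mu_0\le2Ne^{-n^3/512}|A_w|.$$
But $|\mathcal W|\le3^{n^2}$. So at least half of each $A_w$ lies in no other $A_{w'}$, and $T(n,k)\ge|\mathcal W|\binom{N-1}{k}$, as required.

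*Case 3: $k>4n^{11}$ and $K<n^{11}$.* Then $k>N/4$, and $N\lambda^2\le4n^{11}$ by (2). Take the family $\mathcal W$ of Theorem 5.4. Let $f$ be uniformly random, and put $L_w=2^N\mu_w(f)$.

For distinct $w,w'\in\mathcal W$, expand the product formula for $\mu_w\mu_{w'}$, as in the high-temperature expansion of the Ising model. This gives $\mathbb EL_wL_{w'}=\sum_F\lambda^{|F|}$, where $F$ ranges over the edge sets with all degrees even in the multigraph formed by the two paths. Each such $F$ is an edge-disjoint union of cycles. There are at most $N/n^{11}$ cycles of length two, and at most $4^lN$ of length $l\ge3$. Hence
$$\mathbb EL_wL_{w'}\le\prod_{\text{cycles }\Gamma}\big(1+\lambda^{|\Gamma|}\big)\le\exp\big(4+O(N\lambda^3)\big)\le e^5.$$

For $j\ge0$, let $A_w=\{f:|c_w(f)-k|\le j\}$. Put $\tau=\mu_w(A_w)$, and let $L^*$ be the maximum of $L_w$ on $A_w$. Neither depends on $w$. The variable $Z=\sum_wL_w\mathbf 1_{A_w}$ satisfies
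$$\mathbb EZ=\tau|\mathcal W|,\qquad\mathbb EZ^2\le L^*|\mathcal W|+e^5|\mathcal W|^2.$$
By the Cauchy–Schwarz inequality,
$$\mathbb P\big(t(f)\le k+j\big)\ge\mathbb P(Z>0)\ge\frac{\tau^2}{e^5+L^*/|\mathcal W|}.\tag{8}$$
For $j=0$ we have $\tau\ge1/N$ and $L^*=2^N\mu_0$. Therefore
$$T(n,k)\ge\frac1{2N^2}\min\big\{e^{-5}2^N,\ |\mathcal W|/\mu_0\big\}.$$
Again $\log M(K)=n+O(\log n)$, so (1) and (3) complete the proof. $\square$

**Proof of Theorem 3.2:** The upper bound was proved in Section 4. By monotonicity in $k$, it suffices to prove the lower bound for $k<N/2$. For $k\le4n^{11}$, the construction in Case 1 gives distinct partitions as well as distinct functions.

For larger $k$, follow Case 2, using Theorem 5.2 with $s=k$. Now let $\mu_w$ be the distribution of the partition made by cutting each edge of $E(w)$ independently with probability $p$. Let $A_w$ be the set of partitions into $k+1$ intervals of the $w$-ordering. Each has probability $2\mu_0$. Let $Y$ count the selected edges whose ends are in different blocks.

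Under $\mu_{w'}$, the variable $Y$ is binomial as before. Under $\mu_w$, each selected edge is split with conditional probability at least $1-(1-p)^2\ge3p/2$. So Chernoff's bounds apply with $1/2$ in place of $\lambda$. Since $pD\ge n^3$, the sets $A_w$ are again almost disjoint, and $B(n,k)\ge\frac12|\mathcal W|\binom{N-1}{k}$. $\square$

**Proof of Theorem 3.3:** Let $f$ be uniformly random, and put $x_0=n\sqrt{(\ln2)/2}$. Consider integers $k=N/2-x\sqrt N$ with $n/2\le x\le n$. For these, $K=O(n^2)$ and, by Stirling's formula,
$$\log\binom Nk=N-\frac{2x^2}{\ln2}+O(n).$$
Theorem 3.1 gives
$$\log\mathbb P(t(f)\le k)\le n^2-\frac{2x^2}{\ln2}+O(n\log n).$$
This tends to $-\infty$ if $x=x_0+C'\log n+O(1)$, for a large enough constant $C'$. That proves the lower bound on $t(f)$.

Next take $x=x_0-C'\log n+O(1)$, and apply (8) with $j=\sqrt N$. Chebyshev's inequality gives $\tau\ge3/4$. Since $\lambda=O(n/\sqrt N)$,
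$$\log L^*\le\log(2^N\mu_0)+\sqrt N\log\frac{1-p}{p}=\frac{2x^2}{\ln2}+O(n).$$
This is at most $\log|\mathcal W|$ if $C'$ is large enough. So $t(f)\le k+\sqrt N$ with probability bounded away from zero.

Changing one value of $f$ changes $t(f)$ by at most $2$. The bounded differences inequality [9] therefore gives
$$\mathbb P\big(|t(f)-\mathbb Et(f)|\ge u\big)\le2e^{-u^2/(2N)}.$$
It follows that $\mathbb Et(f)\le k+O(\sqrt N)$, and then that $t(f)\le k+\sqrt N\log n$ with probability $1-o(1)$. $\square$

## 7 Discussion and conclusions

The capacity $\log T(n,k)$ of a multilevel threshold element on Boolean inputs has been determined to within $O(n\log n)$, for any number of thresholds. The result also shows when each of the two earlier counting methods is the right one. Anthony's parameter-space method, with the thresholds attached to vertices, gives $\binom Nk(Nk)^n$. For both functions and partitions, this is correct to within $2^{O(n\log n)}$ when $k\le2^{n/2}$. The method of Olafsson and Abu-Mostafa, with repeated differences counted once, gives $\binom Nk3^{n^2}$. For partitions this is correct to the same accuracy when $2^{2n/3}\le k\le N/2$. If $k=2^{(\alpha+o(1))n}$ with $1/2<\alpha<2/3$, both are too large by a factor $2^{\Omega_\alpha(n^2)}$.

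The intermediate phase has a simple interpretation. A difference with $h$ non-zero entries is shared by $2^{n-h}$ pairs of vertices, so $k$ cuts can detect its sign only with probability about $\min\{1,k/2^h\}$. The expected number of differences detected is then about $M(k)$. As $k$ grows from $2^{n/2}$ to $2^{2n/3}$, the dominant value of $h$ moves from $n/2$ to $2n/3$. Near $k=N/2$, the labels depend only weakly on the ordering, and the effective number of cuts falls from $k$ to $K$. This is why functions, unlike partitions, pass through the same phases again in reverse.

Two questions are not settled here. One is to find the coefficient of $n\log n$ in each phase. The other is whether the constant $\sqrt{(\ln2)/2}$ of Theorem 3.3, proved for almost all functions, also describes the maximum of $t(f)$.
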